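# Deterministic Policies for Constrained Reinforcement Learning by Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of McMahan's theorem that deterministic policies for constrained reinforcement learning admit a fully polynomial-time approximation scheme (FPTAS) under every time-space recursive (TSR) cost criterion. Our algorithm assembles policies backward in time and follows one rule: among candidates of nearly equal value, keep the cheapest. Every stored value and cost is exact, so feasibility is checked directly, and a single substitution argument proves both the additive and the relative guarantee. We need no additional assumptions, and the running time is a factor of $S$, the number of states, below the best bound in the original paper.

## 1 Introduction

In constrained reinforcement learning (CRL), an agent collects reward while keeping a cost within budget. Many applications also forbid the agent to randomize, or require the budget to hold on every trajectory. Either requirement makes exact planning NP-hard [Fei00, MZ24]. McMahan [McM24] showed that near-optimal planning is nevertheless tractable, with no violation of the budget, whenever the cost criterion is *time-space recursive* (TSR). Expectation, almost sure, and anytime constraints are the standard examples.

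Formally, we are given a constrained Markov decision process (cMDP) $M$, a TSR criterion $C$, and a budget $B$. We seek a deterministic policy $\pi$ with cost $C^\pi_M\le B$ whose value $V^\pi_M$ is nearly the largest possible. Knapsack is a special case, and its FPTAS has a proof of a few lines. This suggests the question:

> *Does the FPTAS for deterministic constrained policies have a proof as simple as the one for knapsack?*

The apparent obstacle is branching. After each action, a policy needs a continuation for each of the $S$ next states, and these continuations compete for one budget. Even two candidates per state give $2^S$ combinations.

**Past Work.** The proof in [McM24] has three stages. It exchanges the objective with the constraint and builds an MDP whose states and actions carry value demands. It then approximates each Bellman update of that MDP by a second dynamic program. Finally, it rounds the demands and relaxes the demand constraints, which gives another MDP. A rounded demand need not be the value of any policy, so the analysis must run in two directions: true policies must yield cheap demands, and cheap demands must yield good policies. Altogether it comprises eleven lemmas proved by induction. We know of no other proof of the full theorem. Khonji [Kho22] gives an FPTAS under structural restrictions on the MDP, and the later algorithm of [McM25] treats more general constraints but may exceed the budget.

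**Our Contributions.** We prove both forms of the theorem with a different algorithm, which works directly on policies of $M$. It enumerates them backward in time, attaching one continuation at a time. After each step it groups the candidates into buckets by value and keeps the cheapest in each bucket.

Stored values are never rounded, so only one direction needs proof: every policy has a surviving substitute that costs no more and earns almost as much. This follows from one backward induction with a loop invariant inside it (Lemma 2). There are no auxiliary MDPs, optimality equations, relaxed constraints, or estimates on rounded sums.

The algorithm is also faster. Write $K=r_{\max}/\epsilon$ for the additive guarantee and $K=\log\big(r_{\max}/(r_{\min}p_{\min})\big)/\epsilon$ for the relative one.

| Result | Running time |
|---|---|
| [McM24], main theorems | $O(H^7S^5AK^3)$ |
| [McM24], speedup in the appendix | $O(H^5S^4AK^2)$ |
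| Theorems 1 and 2 below | $O(H^5S^3AK^2)$ |

This answers the question in [McM24] of whether an asymptotically faster FPTAS exists.

### 1.1 Related Work

**Approximate Packing.** Keeping one representative per bucket is the classical trimming technique, which goes back to Ibarra and Kim [IK75] and was made into a general method by Woeginger [Woe00]. Mauá, de Campos, and Zaffalon [MCZ12] propagate thinned sets of partial strategies to obtain an FPTAS for influence diagrams with bounded treewidth and bounded variable domains. Tables indexed by one discretized payoff give approximation schemes for Stackelberg games with chance nodes, on trees [BBH+15] and on acyclic graphs [ABH21]. We claim no novelty for trimming. Our point is that it suffices for the whole TSR theorem.

**Set-Valued Planning.** White [Whi82] introduced backups of sets of value vectors for multi-objective MDPs. Mandow, Pérez de la Cruz, and Pozas [MPP20] keep these sets small by rounding, but they round every coordinate and enumerate the full product over next states. Pruning after each factor of such a product is the idea behind incremental pruning for POMDPs [CLZ97]. Gan and Mandal [GM26] use value sets for randomized constrained policies, allowing a small violation.

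**Constrained RL.** From [McM24] we take the TSR condition and two ideas: discretize values while leaving costs exact, and handle next states one at a time. We use none of its lemmas.

## 2 Cost Criteria

This section recalls the model of [McM24] and the properties of the cost that we need.

**Constrained Markov Decision Processes.** A cMDP $M$ has states $[S]=\{1,\dots,S\}$, a set $\mathcal A$ of $A$ actions, a horizon $H$, and an initial state $s_0$. Playing $a$ in state $s$ at time $h\in[H]$ earns reward $r_h(s,a)\in\mathbb R$, incurs cost $c_h(s,a)\in\mathbb R$, and leads to state $t$ with probability $P_h(t\mid s,a)$. When $(h,s,a)$ is clear, we write $p_t=P_h(t\mid s,a)$ and $p=(p_1,\dots,p_S)$.

Let $r_{\max}$ be the largest absolute reward. Let $r_{\min}$ and $p_{\min}$ be the smallest *positive* reward and transition probability. In [McM24] these two minima include zeros, so the definitions agree whenever the relative time bound there is finite.

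**Objective.** A deterministic policy $\pi$ assigns an action $\pi_h(\tau)$ to each history $\tau$ of states and actions up to time $h$. Its value $V^\pi_M$ is its expected total reward. The problem is

$$
V^*_M=\max\{V^\pi_M:\ \pi\text{ deterministic},\ C^\pi_M\le B\}. \tag{CON}
$$

The instance is *infeasible* if no deterministic policy meets the budget.

**Definition 1 (TSR).** A criterion $C$ is *time-space recursive* if the cost of every deterministic policy is $C^\pi_M=C^\pi_1(s_0)$, where $C^\pi_{H+1}=0$ and the following hold.

1. If $\tau$ ends in state $s$ at time $h$ and $a=\pi_h(\tau)$, then
$$
C^\pi_h(\tau)=c_h(s,a)+f(p,w),\qquad w_t=C^\pi_{h+1}(\tau,a,t), \tag{TR}
$$
where $f$ is non-decreasing in each coordinate of $w$.

2. We have $f(p,w)=g_1$, where
$$
g_{S+1}=0,\qquad g_t=\alpha\big(\beta(p_t,w_t),\,g_{t+1}\big). \tag{SR}
$$
Here $\alpha$ is non-decreasing in its second argument, and $\alpha,\beta$ take $O(1)$ time to evaluate.

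The definition in [McM24] imposes further conditions, such as rules for infinite arguments and zero probabilities. We do not need them. As in that paper, $\beta$ need not be monotone and $\alpha$ need not be associative.

**Remark 1 (Examples).** Expected cost corresponds to $\alpha(u,g)=u+g$ and $\beta(q,w)=qw$. Anytime cost, the largest cumulative cost at any time on any possible trajectory, corresponds to $\alpha=\max$, with $\beta(q,w)=w$ for $q>0$ and $\beta(0,w)=0$. The same choice gives almost sure cost when costs are non-negative. For almost sure constraints with signed costs, replace both $g_{S+1}$ and $\beta(0,w)$ by $-\infty$. Our proofs never use the value of $g_{S+1}$, so they cover this case too.

**Running Times.** As in [McM24], arithmetic operations, comparisons, floors, and logarithms take unit time. Inside $O(\cdot)$, the quantities $r_{\max}/\epsilon$, $1/\epsilon$, and logarithms are read as at least $1$. Remark 3 treats bit complexity.

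## 3 Trimming Algorithm

In this section, we describe policies recursively, enumerate them with trimming, and bound what the trimming loses. The proofs are in Appendix A.

**Plans.** A deterministic policy is a first action together with a continuation for each next state.

**Definition 2 (Plan).** The only *plan* at $(H+1,s)$ is $\bot$, with $V(\bot)=C(\bot)=0$. For $h\le H$, a plan at $(h,s)$ is a tuple $x=(a,x_1,\dots,x_S)$, where $a\in\mathcal A$ and $x_t$ is a plan at $(h+1,t)$. Its value and cost are

$$
V(x)=r_h(s,a)+\sum_{t=1}^S p_tV(x_t),\qquad
C(x)=c_h(s,a)+f\big(p,(C(x_t))_{t=1}^S\big). \tag{1}
$$

To execute $x$, play $a$, observe the next state $t$, and continue with $x_t$. Thus a plan at $(1,s_0)$ defines a deterministic policy. Conversely, every deterministic policy unrolls into such a plan. Both translations preserve value and cost, because (1) consists of the policy evaluation equation and (TR). We may therefore solve (CON) over plans.

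**Tails.** We build a plan from right to left, in the order prescribed by (SR). Fix $(h,s,a)$. A *tail* is a sequence $\sigma=(x_t,\dots,x_S)$ in which each $x_j$ is a plan at $(h+1,j)$. The empty tail $()$ has value $r_h(s,a)$ and cost $g_{S+1}$. Prepending a plan $x_t$ to a tail $\sigma$ that starts at position $t+1$ gives

$$
V(x_t,\sigma)=p_tV(x_t)+V(\sigma),\qquad
C(x_t,\sigma)=\alpha\big(\beta(p_t,C(x_t)),\,C(\sigma)\big). \tag{2}
$$

A tail $\sigma$ of length $S$ completes to a plan $(a,\sigma)$. By (1) and (SR),

$$
V(a,\sigma)=V(\sigma),\qquad C(a,\sigma)=c_h(s,a)+C(\sigma). \tag{3}
$$

**Trimming.** The algorithm has an *additive mode* and a *relative mode*. The relative mode requires non-negative rewards, so all of its values are non-negative.

**Definition 3 (Trim).** For $\eta>0$, the *$\eta$-buckets* are the following sets, where $k$ ranges over $\mathbb Z$.

- In additive mode, they are the intervals $[k\eta,(k+1)\eta)$.
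- In relative mode, they are $\{0\}$ and the intervals $[(1+\eta)^k,(1+\eta)^{k+1})$.

Given a finite set $X$ of plans or tails, $\mathrm{Trim}_\eta(X)$ groups the elements by the $\eta$-bucket containing their value and keeps one element of least cost from each group.

---

**Algorithm 1: Trimmed Enumeration**

**Input:** $(M,C,B)$, an accuracy $\epsilon>0$, and a mode.

1. $\delta\gets\epsilon/(2HS)$, and $L_{H+1}(s)\gets\{\bot\}$ for all $s$
2. **for** $h\gets H$ down to $1$ and each $s\in[S]$:
3. &emsp; **for** each $a\in\mathcal A$:
4. &emsp;&emsp; $T^a_{S+1}\gets\{()\}$
5. &emsp;&emsp; **for** $t\gets S$ down to $1$:
6. &emsp;&emsp;&emsp; $T^a_t\gets\mathrm{Trim}_\delta\{(x,\sigma): x\in L_{h+1}(t),\ \sigma\in T^a_{t+1}\}$
7. &emsp; $L_h(s)\gets\mathrm{Trim}_{S\delta}\{(a,\sigma): a\in\mathcal A,\ \sigma\in T^a_1\}$
8. **return** a plan of largest value in $\{x\in L_1(s_0):C(x)\le B\}$, or "Infeasible" if this set is empty

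---

Without trimming, Algorithm 1 would list every plan. In each time step a plan passes through line 6 $S$ times but through line 7 only once, so line 7 can afford buckets that are $S$ times coarser. This saves the factor of $S$ in the running time.

**Remark 2 (Representation).** A tail $(x,\sigma)$ is stored as two pointers, and a plan $(a,\sigma)$ as an action and a pointer. Each record also holds its exact value and cost, computed in $O(1)$ time by (2) or (3). The agent executes the output by following pointers, in $O(S)$ time per step.

**Domination.** The analysis uses one relation, which says that $x$ is an acceptable substitute for $y$.

**Definition 4 (Domination).** Let $x,y$ be plans at the same $(h,s)$, or tails of equal length for the same $(h,s,a)$. For $\eta\ge0$, write $x\succeq_\eta y$ if $C(x)\le C(y)$ and

$$
V(x)\ge V(y)-\eta\quad\text{(additive mode)},\qquad
V(x)\ge e^{-\eta}V(y)\quad\text{(relative mode)}.
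$$

**Lemma 1 (Substitution).** *The following hold in either mode.*

- *(i) If $x\succeq_\eta y$ and $y\succeq_\theta z$, then $x\succeq_{\eta+\theta}z$.*
- *(ii) If $x_t\succeq_\eta y_t$ for every $t$, then $(a,x_1,\dots,x_S)\succeq_\eta(a,y_1,\dots,y_S)$.*
- *(iii) A relation $\sigma\succeq_\eta\rho$ between tails is preserved when the same plan is prepended to both, and when both are completed to plans.*
- *(iv) For every $y\in X$, some $x\in\mathrm{Trim}_\eta(X)$ satisfies $x\succeq_\eta y$.*

These rules let us follow an arbitrary plan through the algorithm, switching to the survivor of its bucket whenever it is discarded. In each time step the switches lose at most $S\cdot\delta+S\delta=\epsilon/H$.

**Lemma 2 (Survival).** *For every $h\in[H+1]$, state $s$, and plan $y$ at $(h,s)$, some $z\in L_h(s)$ satisfies*
$$z\succeq_{(H+1-h)\epsilon/H}\ y.$$

## 4 Approximation Algorithms

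We now derive the two approximation schemes. Lemma 2 at $h=1$ gives their accuracy, so it only remains to count buckets. The proofs are in Appendix B.

**Arithmetic Buckets.** All values lie in $[-Hr_{\max},Hr_{\max}]$. Hence the lists $L_h(s)$ have size $O(H^2r_{\max}/\epsilon)$, and the lists $T^a_t$ have size $O(H^2Sr_{\max}/\epsilon)$.

**Theorem 1 (Additive FPTAS).** *Let $M$ be a cMDP, $C$ a TSR criterion, $B\in\mathbb R$, and $\epsilon>0$. In additive mode, Algorithm 1 reports "Infeasible" exactly when (CON) is infeasible. Otherwise it returns a deterministic policy $\pi$ with*
$$C^\pi_M\le B\qquad\text{and}\qquad V^\pi_M\ge V^*_M-\epsilon.$$
*Its running time is $O(H^5S^3A\,r_{\max}^2/\epsilon^2)$. In particular, it is an additive FPTAS when $r_{\max}$ is polynomially bounded.*

**Geometric Buckets.** When rewards are non-negative, every nonzero value is at least $r_{\min}p_{\min}^H$. The number of geometric buckets then depends only logarithmically on the rewards.

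**Theorem 2 (Relative FPTAS).** *Let $M$ be a cMDP with non-negative rewards, $C$ a TSR criterion, $B\in\mathbb R$, and $\epsilon>0$. In relative mode, with accuracy $\min(\epsilon,1)$, Algorithm 1 reports "Infeasible" exactly when (CON) is infeasible. Otherwise it returns a deterministic policy $\pi$ with*
$$C^\pi_M\le B\qquad\text{and}\qquad V^\pi_M\ge(1-\epsilon)V^*_M.$$
*Its running time is $O\big(H^5S^3A\log^2\big(\tfrac{r_{\max}}{r_{\min}p_{\min}}\big)/\epsilon^2\big)$. In particular, it is a relative FPTAS.*

**Remark 3 (Bit Complexity).** Exact values do not become too long. Suppose the input is rational with common denominator $D$. Every stored value is a multiple of $D^{-(H+1)}$ of magnitude at most $Hr_{\max}$, so it has polynomially many bits. The same reasoning applies to the finite costs of the criteria in Remark 1. The relevant bucket endpoints are rationals of length polynomial in the input length and $1/\epsilon$, so buckets can be located by exact comparisons. For these criteria, both schemes are therefore also polynomial in the bit model.

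## 5 Conclusions

The approximability of deterministic policies under TSR constraints follows from enumerating policies and keeping the cheapest in each value bucket. The two halves of the TSR condition each supply one substitution rule. Monotonicity of $f$ lets us replace continuations, and monotonicity of $\alpha$ lets us replace tails. Since the algorithm stores actual policies with their actual costs, no further argument is needed for feasibility.

**Future Work.** The running time is dominated by line 6, which examines all pairs from two lists. For specific criteria this step resembles a $(\min,+)$ or $(\min,\max)$ convolution, and faster convolution algorithms may help. We do not know whether the quadratic dependence on $1/\epsilon$ can be avoided for general $\alpha$ and $\beta$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Part (i) follows by chaining the defining inequalities.

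For (ii) and (iii), consider costs first. In (ii), the cost inequality follows from (1) because $f$ is non-decreasing. In (iii), it follows from (2) and (3) because $\alpha$ is non-decreasing in its second argument.

Now consider values. The value inequality of Definition 4 is preserved by averaging with the weights $p_t$, which sum to $1$. It is also preserved by adding the same number $b$ to both values, where $b=r_h(s,a)$ in (1) and $b=p_tV(x_t)$ in (2). In relative mode this uses $b\ge e^{-\eta}b$, which holds because $b\ge0$. Equations (1)–(3) apply no other operations to the values being compared.

For (iv), let $x$ be the element kept from the bucket of $y$. Then $C(x)\le C(y)$. In additive mode, $V(x)\ge V(y)-\eta$. In relative mode, $V(x)\ge V(y)/(1+\eta)\ge e^{-\eta}V(y)$. ∎

### A.2 Proof of Lemma 2

The argument is a backward induction on $h$. Roman numerals refer to Lemma 1.

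**Base Case.** At $h=H+1$ the only plan is $\bot$, and it lies in $L_{H+1}(s)$.

**Inductive Step.** Let $y=(a,y_1,\dots,y_S)$ be a plan at $(h,s)$, and put $\eta=(H-h)\epsilon/H$. By the induction hypothesis, for each $t$ there is $x_t\in L_{h+1}(t)$ with $x_t\succeq_\eta y_t$.

We claim that the inner loop for $(h,s,a)$ maintains the following invariant:

$$
\text{some }\sigma_t\in T^a_t\text{ satisfies }\ \sigma_t\succeq_{(S+1-t)\delta}(x_t,\dots,x_S).
$$

For $t=S+1$, both tails are empty. Given $\sigma_{t+1}$, the tail $(x_t,\sigma_{t+1})$ is a candidate in line 6. By (iv) and (iii), some $\sigma_t\in T^a_t$ satisfies

$$
\sigma_t\ \succeq_\delta\ (x_t,\sigma_{t+1})\ \succeq_{(S-t)\delta}\ (x_t,\dots,x_S),
$$

and (i) gives the invariant.

The plan $(a,\sigma_1)$ is then a candidate in line 7. By (iv), (iii), and (ii), in that order, some $z\in L_h(s)$ satisfies

$$
z\ \succeq_{S\delta}\ (a,\sigma_1)\ \succeq_{S\delta}\ (a,x_1,\dots,x_S)\ \succeq_\eta\ y.
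$$

Since $2S\delta+\eta=(H+1-h)\epsilon/H$, part (i) finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Theorems 1 and 2

In relative mode we may assume $\epsilon\le1$.

**Correctness.** Line 8 tests true costs, so any returned plan meets the budget. In particular, an infeasible instance is reported as such.

If the instance is feasible, let $y$ be an optimal plan. Lemma 2 gives $z\in L_1(s_0)$ with $z\succeq_\epsilon y$. Then $C(z)\le C(y)\le B$, so line 8 returns a plan of value at least $V(z)$. In additive mode, $V(z)\ge V^*_M-\epsilon$. In relative mode, $V(z)\ge e^{-\epsilon}V^*_M\ge(1-\epsilon)V^*_M$.

**Complexity.** Expanding (1) and (2) writes the value of any plan or tail as a weighted sum of rewards. Each weight is a product of at most $H$ transition probabilities, and the weights belonging to one time step sum to at most $1$. All values therefore lie in

$$
[-Hr_{\max},Hr_{\max}]\quad\text{(additive mode)},\qquad
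\{0\}\cup[r_{\min}p_{\min}^H,\,Hr_{\max}]\quad\text{(relative mode)}.
$$

(If all rewards vanish, the range is $\{0\}$ and one bucket suffices.)

Put $R=r_{\max}$ in additive mode and $R=1+\ln\frac{r_{\max}}{r_{\min}p_{\min}}$ in relative mode. For $\eta\in\{\delta,S\delta\}$, the number of $\eta$-buckets meeting the range is at most

$$N(\eta)=3+2HR/\eta.$$

In additive mode this is immediate. In relative mode it follows from $\ln(1+\eta)\ge\eta/2$, valid for $\eta\le1$, together with

$$
\ln\frac{Hr_{\max}}{r_{\min}p_{\min}^H}
=\ln H+\ln\frac{r_{\max}}{r_{\min}}+H\ln\frac1{p_{\min}}\le HR.
$$

With an array indexed by buckets, $\mathrm{Trim}_\eta(X)$ takes $O(|X|+N(\eta))$ time and returns at most $N(\eta)$ elements. Line 6 runs $HS^2A$ times, each time on at most $N(S\delta)N(\delta)$ candidates. Line 7 runs $HS$ times, each time on at most $AN(\delta)$ candidates. Each candidate is formed in $O(1)$ time by Remark 2. The total is

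$$
O\big(HS^2A\cdot N(S\delta)\,N(\delta)\big)
=O\Big(HS^2A\cdot\frac{H^2R}{\epsilon}\cdot\frac{H^2SR}{\epsilon}\Big)
=O\Big(\frac{H^5S^3AR^2}{\epsilon^2}\Big).
$$

Substituting the two values of $R$ gives the two stated bounds. ∎
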